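# Short proofs of Mair's cross–validation identity and deconvolution rate

Claude

*Autonomous unpublished manuscript*

This paper gives short proofs of the two principal results of Mair (1994) on recovering a signal from independent blurred observations. The first states that, for fixed parameters, the mean of the cross–validation score differs from a weighted risk by an explicit term. It is proved for arbitrary bounded operators, whenever that mean exists, by reducing it to the case of noiseless data. The second is the rate of convergence in deconvolution, for a density in a Sobolev ball and errors whose characteristic function is positive and decays like a power. It is obtained, with an explicit constant, from a pointwise bound on a single filter.

## 1. Introduction

Mair (1994) estimates an element $f$ of a Hilbert space from independent unbiased observations of $A_\sigma Kf$, where $K$ is a blurring operator and $A_\sigma$ approximates the identity. The estimator is a regularized inverse $R_\alpha$ of $K$ applied to the sample mean. His stated aim is to select $\alpha$ and $\sigma$ from the data, and the main result in this direction is the cross–validation identity, his Theorem 2.3. Its a priori counterpart, his Theorem 3.1, is a rate of convergence for deconvolution. Both are proved here from the definitions.

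The score is modelled on that of Rudemo (1982) and Bowman (1984). For other inverse problems, see Stefanski, Carroll (1990) and Dey, Mair, Ruymgaart (1996). Mair proves his identity by diagonalizing the three operators simultaneously, expanding the leave–one–out mean, and computing expectations under a spectral integral. The shortest related arguments known to the author concern identically distributed samples from a density (cf. Silverman, 1986; Tsybakov, 2009; and, for deconvolution, Kent, 2024, Proposition 2). They work out the mean of the leave–one–out term and match it with the mean of the cross term in the loss.

The proof given here works out neither mean. The difference between loss and score is affine in each observation, so it is enough to check the identity on noiseless data, where it is evident. Spectral theory, commutativity, positivity, second moments and a common distribution play no part. The principle used is folklore: a separately affine function of independent variables is averaged by evaluating it at their means (cf. the multilinear extensions in Owen, 1972). It rests on the same independence and linearity as the textbook arguments. Those are already short, and the gain over them is that one substitution replaces the calculation and covers the general case.

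For the rate, Mair establishes an abstract error bound, specializes it, estimates two biases and a variance, and balances the three. Here the smoothing and the cut–off are treated as one filter, so the abstract bound is not needed and there is only one bias. No new method is claimed for this part. The Fourier calculation of the risk is classical (cf. Watson, Leadbetter, 1963; Stefanski, Carroll, 1990; Meister, 2009), as is the control of bias by a pointwise bound on the filter (cf. Tsybakov, 2009, Section 1.3). Johannes (2009, Corollary 3.3) obtains the same rate for a kernel estimate followed by a spectral cut–off. His kernel has an order matched to the smoothness of the observed density, whereas Mair's is always Gaussian.

Section 2 contains the identity and Section 3 the rate. Neither proof depends on the other.

## 2. A general identity

Let $\mathbb H$ be a real separable Hilbert space and let $f\in\mathbb H$. Fix $\alpha$ and $\sigma$, and let $K$, $A_\sigma$, $R_\alpha$ be any bounded linear operators on $\mathbb H$. The observations are independent random elements $\hat q_1,\dots,\hat q_n$ of $\mathbb H$, with $n\ge2$, each having mean $u=A_\sigma Kf$ in the sense that

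$$\mathbb E\,[\langle \hat q_j,g\rangle]=\langle u,g\rangle\qquad\text{for all } g\in\mathbb H. \tag{2.1}$$

Their dependence on $\sigma$ is left out of the notation. The full and leave–one–out averages are

$$\hat p=\frac1n\sum_{j=1}^n\hat q_j,\qquad \hat p_k=\frac1{n-1}\sum_{j\ne k}\hat q_j. \tag{2.2}$$

DEFINITION 2.1 *The estimator of $f$ is $\hat f_{\alpha,\sigma}=R_\alpha\hat p$, and its cross–validation score is*

$$M(\alpha,\sigma)=\|A_\sigma K\hat f_{\alpha,\sigma}\|^2-\frac2n\sum_{k=1}^n\langle A_\sigma KR_\alpha\hat p_k,\hat q_k\rangle. \tag{2.3}$$

The expectation of a real variable is said to exist if its positive part or its negative part is integrable. Fubini's theorem holds for every such variable.

THEOREM 2.1 (Mair, 1994, Theorem 2.3) *Whenever the expectation on the right exists,*

$$\mathbb E\,[\|A_\sigma K(\hat f_{\alpha,\sigma}-f)\|^2]=\mathbb E\,[M(\alpha,\sigma)]+\|A_\sigma Kf\|^2. \tag{2.4}$$

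PROOF. Put $B=A_\sigma KR_\alpha$, so that the loss on the left is $L=\|B\hat p-u\|^2$. The term $\|B\hat p\|^2$ is common to $L$ and $M$, and hence

$$D:=L-M-\|u\|^2=\frac2n\sum_{k=1}^n\langle B\hat p_k,\hat q_k\rangle-2\langle B\hat p,u\rangle .$$

If $\mathbb E[L]=\mathbb E[M]=+\infty$ there is nothing to prove. Otherwise $\mathbb E[D]$ exists, and it suffices to show that it is zero.

Since $\hat p_k$ does not involve $\hat q_k$, the variable $D$ has the form $b+\langle\hat q_j,g\rangle$ in any one observation $\hat q_j$ when the others are held fixed. By (2.1), integrating over $\hat q_j$ amounts to setting $\hat q_j=u$. By independence and Fubini's theorem, $\mathbb E[D]$ is therefore the value of $D$ at $\hat q_1=\dots=\hat q_n=u$. There $\hat p=\hat p_k=u$, so this value is $0$. ∎

The proviso in the theorem asks only that (2.4) have a meaning. It holds if every $\mathbb E[\|\hat q_j\|]$ is finite, for then the sum in (2.3) is integrable. Like Mair's, the theorem concerns fixed parameters and asserts nothing about the minimizer of the score.

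In a complex space the theorem applies to the real part of the inner product. If $B$ is selfadjoint, as it is for Mair, then (2.4) also holds as written. Indeed, $\operatorname{Im}M$ is affine in each observation, so its mean is $-2\operatorname{Im}\langle Bu,u\rangle=0$.

REMARK 2.1 The same substitution yields Mair's auxiliary error bound, which is not used below. If every $\mathbb E[\|R_\alpha\hat q_j\|^2]$ is finite, then $\|\hat f_{\alpha,\sigma}-f\|^2-n^{-2}\sum_j\|R_\alpha\hat q_j\|^2$ is integrable and affine in each observation. Hence

$$\mathbb E\,[\|\hat f_{\alpha,\sigma}-f\|^2]=\|R_\alpha u-f\|^2+\frac1{n^2}\sum_{j=1}^n\mathbb E\,[\|R_\alpha\hat q_j\|^2]-\frac1n\|R_\alpha u\|^2 .$$

Drop the last term and bound the first by $2\|R_\alpha(u-Kf)\|^2+2\|R_\alpha Kf-f\|^2$. For identically distributed observations, and in his spectral notation, this is his Theorem 2.2. The first term of that theorem must carry the factor $|Uf|^2$, which appears in his proof but is missing from the printed statement.

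## 3. Application to density deconvolution

Let $f$ and $w$ be probability densities on $\mathbb R$, and let $X_1,\dots,X_n$ be independent with density $w*f$. Write $\tilde f(s)=\int e^{ist}f(t)\,dt$, and suppose that $\tilde w$ is strictly positive, and hence even. Set

$$I_\alpha=\{s:\tilde w(s)\ge\alpha\},\qquad \psi_\sigma(s)=e^{-\sigma^2s^2/2},\qquad Z(s)=\frac1n\sum_{j=1}^ne^{isX_j}.$$

In terms of the single filter $G=\psi_\sigma1_{I_\alpha}$, Mair's estimator is

$$\hat f_{\alpha,\sigma}(t)=\frac1{2\pi}\int e^{-ist}\,\frac{G(s)Z(s)}{\tilde w(s)}\,ds. \tag{3.1}$$

Let $r(s)=(1+s^2)^{1/2}$. The assumptions on the signal and the errors are that, for some positive constants $E,\nu,a,c,C$,

$$\|f\|_\nu^2=\frac1{2\pi}\int r^{2\nu}|\tilde f|^2\,ds\le E^2, \tag{3.2}$$

$$(c/r)^{2a}\le\tilde w\le(C/r)^{2a}\quad\text{on }\mathbb R. \tag{3.3}$$

These are Mair's conditions (3.9) and (3.10). He states the second as a two–sided comparison of $\tilde w(s)$ with $|s|^{-2a}$, which can only be meant away from the origin because $\tilde w\le1$. If it holds for large $|s|$, then the continuous positive function $r^{2a}\tilde w$ lies between two positive constants on the whole line, which is (3.3). The value $a=0$ cannot occur, by the Riemann–Lebesgue lemma. Taking $s=0$ in (3.3) shows that $c\le1$.

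THEOREM 3.1 (cf. Mair, 1994, Theorem 3.1) *Assume (3.2) and (3.3). If $\alpha=n^{-2a/(4a+2\nu+1)}$ and $0<\sigma\le n^{-(\nu+2)/(2(4a+2\nu+1))}$, then, for every $n\ge1$,*

$$\mathbb E\,[\|\hat f_{\alpha,\sigma}-f\|^2]\le\Big(\frac{E^2}{c^{2\nu}}+\frac C\pi\Big)\,n^{-2\nu/(4a+2\nu+1)} .$$

PROOF. Let $T=n^{1/(4a+2\nu+1)}$, so that $\alpha=T^{-2a}$, $\sigma^2T^2\le T^{-\nu}$ and $n\alpha^2=T^{2\nu+1}$. By (3.3),

$$\{r\le cT\}\subset I_\alpha\subset[-CT,CT].$$

The filter satisfies

$$0\le1-G\le\Big(\frac r{cT}\Big)^{\nu}\quad\text{on }\mathbb R. \tag{3.4}$$

Indeed, where $r>cT$ the right side exceeds $1$. Elsewhere $|s|\le T$ and $1-G=1-\psi_\sigma\le\sigma^2T^2\le T^{-\nu}$, which suffices because $r\ge1\ge c$.

For each $s$, the variable $Z(s)$ is an average of $n$ independent variables of modulus one and mean $\tilde w(s)\tilde f(s)$. Its variance is thus at most $1/n$, and

$$\mathbb E\,\Big[\Big|\frac{GZ}{\tilde w}-\tilde f\Big|^2\Big]\le(1-G)^2|\tilde f|^2+\frac{1_{I_\alpha}}{n\alpha^2}.$$

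Integrate with respect to $ds/2\pi$. The theorems of Plancherel and Tonelli, with (3.4) and (3.2), give

$$\mathbb E\,[\|\hat f_{\alpha,\sigma}-f\|^2]\le\frac{E^2}{(cT)^{2\nu}}+\frac{2CT}{2\pi T^{2\nu+1}}=\Big(\frac{E^2}{c^{2\nu}}+\frac C\pi\Big)T^{-2\nu}.\qquad∎$$

Mair's statement is the resulting order of convergence for the largest permitted $\sigma$. For the double exponential errors in his experiments, $\tilde w=r^{-2}$, so that $a=c=C=1$ and the bound is $(E^2+1/\pi)\,n^{-2\nu/(2\nu+5)}$.

Finally, Theorem 2.1 applies to this model for all $\alpha,\sigma>0$ and $n\ge2$. On $L^2(\mathbb R)$, let $K$, $A_\sigma$ and $R_\alpha$ be the Fourier multipliers $\tilde w$, $\psi_\sigma$ and $1_{I_\alpha}/\tilde w$. Let $\hat q_j$ be the normal density with mean $X_j$ and variance $\sigma^2$. Its norm is not random, so (2.1) holds by Fubini's theorem and the score is bounded. Since $\sum_{j\ne k}e^{is(X_j-X_k)}=n^2|Z(s)|^2-n$, the score is

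$$M(\alpha,\sigma)=\frac1{2\pi}\int_{I_\alpha}\psi_\sigma^3\Big(\psi_\sigma|Z|^2-2\,\frac{n|Z|^2-1}{n-1}\Big)\,ds, \tag{3.5}$$

which is Mair's criterion (3.11) divided by $2\pi$.
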